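# Tucker tensor approximation of self-consistent Coulomb potentials on 3D lattices with defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of Newton kernels over a rectangular $L\times L\times L$ lattice is known to have the tensor ranks of one kernel. We prove that low rank survives when the electrons respond to this potential self-consistently. The model is the continuum reduced Hartree–Fock model with point nuclei and the full Coulomb interaction, for electrons confined to a cube, at inverse temperature $1\le\beta<\infty$ and given chemical potential $\mu$. The nuclear charge per cell is bounded. In each coordinate direction the periodicity of the lattice may be broken at $S$ places, and a layer of cells contains at most $n$ planes of nuclei. Then the potential and the electron density can be approximated with absolute $L^2$ error $\varepsilon$ in the Tucker format with ranks at most
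$$
C\,S\,n\,\big(\beta+|\mu|+\log(nL/\varepsilon)\big)^c ,
$$
where $c$ is an absolute constant. The same bound holds on every Cartesian grid. No spectral gap, stability condition or smallness of the defects is assumed, so metals are included. The potential and the total free energy can be calculated in time polynomial in $\beta$, $|\mu|$, $\log(L/\varepsilon)$ and the length of the description of the lattice. The proof rests on an analyticity estimate across the cells, whose constants are polynomial in $\beta$.

## 1 Introduction

Calculation of the electronic structure of large finite crystals, such as quantum dots and metal clusters, is a difficult problem of computational quantum chemistry. Surfaces and defects rule out the Bloch reduction, while the Coulomb interaction couples all $L^3$ cells of the lattice.

For prescribed charges, Khoromskaia and Khoromskij [1, 2] showed that the lattice sum of potentials has the canonical and Tucker ranks of a single potential. Its directional vectors are assembled by 1D summation, and each rectangular cluster of defects adds a bounded multiple of these ranks. Prescribed charges in other geometries were treated by range separation [3] and by generalized zeta functions [4]. A stated purpose of [2] is electronic structure calculation, and the linearized Hartree–Fock equation on a lattice is considered in [5]. The potential felt by an electron, however, includes the field of the other electrons, and their density is the unknown of a nonlinear, nonlocal equation. The tensor approach can keep its advantage only if the solution of this equation has low rank too.

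There is numerical evidence that it does. Blesgen, Gavini and Khoromskaia [6] found that the Tucker ranks of orbital-free densities of aluminium clusters depend only weakly on the cluster size. Tucker bases have since been used in Kohn–Sham solvers [7, 8]; see also the survey [9] of coarse-grained methods. On the theoretical side, weighted analyticity of Hartree–Fock orbitals [10] and rank bounds for point singularities [11] explain fast convergence for a fixed molecule, with constants that depend on the molecule. Screening is known for the Thomas–Fermi–von Weizsäcker model [12], and for small defects of an infinite crystal in the reduced Hartree–Fock model at positive temperature [13]. For the discretized Hartree model, Cai and Lindsey [14] analyzed a stochastic method whose cost is nearly linear in the basis size and quadratic in $1/\varepsilon$. We know of no published rank bound for a self-consistent Coulomb crystal that is polylogarithmic in its size.

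In this paper we prove such a bound (Theorem 4.1) for the continuum reduced Hartree–Fock model at positive temperature and given chemical potential. The nuclei are point charges, and the lattice is periodic in each of several rectangular blocks. This covers vacancies, impurities, interfaces and the L- and O-shaped lattices of [2]. The Tucker basis is explicit: it consists of 1D lattice sums with polynomial weights. Minimizing a convex functional in this basis gives an algorithm whose cost is polylogarithmic in $L/\varepsilon$ (Theorem 4.3). Because the dependence on $\beta$ is polynomial, the rank bound extends to zero temperature when there is a gap (Corollary 4.2).

The main step is to bound high-order differences of the potential with respect to the lattice period. A first difference satisfies a linear equation with a nonnegative response operator. Higher differences produce nonlinear terms, which could be controlled by screening, but the screening length of an insulator is expected to be exponential in $\beta$. We show instead that the nonlinear part of the response is bounded by the same local energy that the linear part controls (Lemmas 2.3 and 2.4). The resulting estimates lose only powers of $\beta$ and logarithms, since a layer of cells is two-dimensional.

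The use of period differences follows the theory of periodic elliptic equations [15], where large-scale analyticity in the linear case is due to Armstrong, Kuusi and Smart [16]. We also use nested domains as in Morrey and Nirenberg [17], Nier's variational principle [18], contour formulas for the response as in [13], and the graded meshes of $hp$ approximation.

In §2 we set up the model and estimate the potential and the density response. Regularity across the cells and within a cell is proved in §3. The rank bounds and the algorithm follow in §4. The Appendix contains the resolvent estimates.

## 2 Self-consistent potentials on lattices with defects

### 2.1 Problem setting

Let $L\ge2$ be an integer and $\Omega=(0,L)^3$. The nuclei are described by a finite sum $m=\sum_\nu Z_\nu\delta_{\mathbf a_\nu}$, with $Z_\nu>0$ and $\mathbf a_\nu\in\Omega$. The *layer* $j\in\mathbb Z$ in direction $\ell$ is the restriction of $m$ to $\{j\le x_\ell<j+1\}$. We assume the following for $\ell=1,2,3$.

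**(H1)** Every unit cube carries a charge of at most $Z$.

**(H2)** There is a set $\Sigma_\ell$ of at most $S$ integers, containing $0$ and $L$, such that layer $j$ is the shift of layer $j-1$ by $e_\ell$ whenever $j\notin\Sigma_\ell$.

**(H3)** The nuclei of one layer have at most $n$ distinct $\ell$-th coordinates, where $n\ge1$.

A perfect lattice filling $\Omega$ has $S=2$. Replacing the content of the cells in a rectangular block by another periodic pattern, or by vacuum, adds at most $2$ to $S$.

Let $\beta\ge1$, $\mu\in\mathbb R$ and $f(\lambda)=(1+e^{\beta\lambda})^{-1}$. The reduced Hartree–Fock equations are
$$
H=-\Delta_\Omega+V-\mu,\qquad \rho(x)=f(H)(x,x),\qquad V=(\rho-m)*|\cdot|^{-1}. \tag{2.1}
$$
Here $\Delta_\Omega$ is the Dirichlet Laplacian. Densities and kernels are extended by zero. We remove the singularities by the Ewald splitting
$$
Y(x)=\frac2{\sqrt\pi}\sum_\nu Z_\nu\int_1^\infty e^{-t^2|x-\mathbf a_\nu|^2}dt,\qquad U=V+Y . \tag{2.2}
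$$
Then $-\Delta U=4\pi(\rho-\bar m)$, where $\bar m=m*\pi^{-3/2}e^{-|\cdot|^2}$. As in [18], this is the Euler–Lagrange equation of
$$
\Phi(W)=\frac1{8\pi}\int_{\mathbb R^3}|\nabla W|^2+\int_{\mathbb R^3}\bar mW+\operatorname{Tr}G(-\Delta_\Omega-Y+W-\mu), \tag{2.3}
$$
where $G(\lambda)=\beta^{-1}\log(1+e^{-\beta\lambda})$. The functional $\Phi$ is continuous, strictly convex and coercive on $\dot H^1(\mathbb R^3)$. Hence there is a unique solution $U$, which is continuous and tends to zero at infinity. The free energy (grand potential) equals $-\Phi(U)$ plus an explicit short-range sum over the nuclei.

Fix $\varepsilon\in(0,1)$ and an integer
$$
\Lambda\ge\Lambda_0+\beta+|\mu|+100\log(nL/\varepsilon), \tag{2.4}
$$
where $\Lambda_0$ is large and depends only on $Z$. We use the following conventions.

- Constants $C$ depend only on $Z$, and constants $c>0$ are absolute.
- The relation $X\lesssim X'$ means $X\le\Lambda^cX'$.
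- The symbol $\eta$ stands for any quantity bounded by $e^{-c\Lambda^4}$. Such quantities absorb factors $e^{C\Lambda}$.
- The norm $\|\cdot\|$ is that of $L^2$, and $\|P\|_{\rm u}$ is the supremum of the $L^2$ norms of $P$ over unit cubes.

By (H1), we have $\|Y\|_{\rm u}\le C$ and $0\le\bar m\le C$.

### 2.2 Uniform bounds for the potential

**Lemma 2.1.** *We have $-C\Lambda\le U\le2\Lambda^4$, $\ \rho\le C\Lambda^{3/2}$, and*
$$
e^{-tH}(x,x)\le Ct^{-3/2}e^{C\Lambda t},\qquad 0<t\le1. \tag{2.5}
$$

*Proof.* Let $M=-\inf U$, and suppose that $M\ge4|\mu|+C'$ with $C'$ large. At distance at least $1$ from $\Omega$, the function $V$ is harmonic and $|U-V|\le C$. By the minimum principle, there is a point $x_0$ within distance $1$ of $\Omega$ with $U(x_0)\le-M+C$. Green's formula reads
$$
U(x_0)+M=\operatorname*{mean}_{|y-x_0|=s}(U+M)+\int_{B(x_0,s)}\Big(\frac1{|y-x_0|}-\frac1s\Big)(\rho-\bar m)\,dy .
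$$
Using it for $s\le5$, we see that the nonnegative functions $U+M$ and $\rho$ have integrals at most $C$ over $B(x_0,4)$.

This ball contains a unit cell of $\Omega$. Let $u_1,\dots,u_J$ be the first normalized Dirichlet eigenfunctions of the cell; they are bounded by $\sqrt8$. If $C'$ is large in terms of $J$ and $Z$, then $\langle u_i,Hu_i\rangle\le-M/2$ and $H\ge-2M$. Since $f(\lambda)\ge-\lambda/(4M)$ for $\lambda\ge-2M$, the cell contains at least $\sum_i\langle u_i,f(H)u_i\rangle\ge J/8$ electrons. This is impossible for $J>8C$. Thus $M\le C\Lambda$.

For $t\le1$, the kernel of $e^{t(\Delta+2Y)}$ on $\mathbb R^3$ is at most $Ct^{-3/2}$. This is the standard bound for Kato potentials [19, §B.1], and it is uniform because $\|Y\|_{\rm u}\le C$. The Feynman–Kac formula gives (2.5). Since $f(\lambda)\le e^{-t\lambda}$ for $0<t\le1$, the choice $t=1/\Lambda$ bounds $\rho$.

Now $|\Delta U|\le C\Lambda^{3/2}$. On a ball $B(x,2\Lambda)$, the function $U+M$ therefore differs from a nonnegative harmonic function by at most $C\Lambda^{7/2}$. If $U(x)\ge\Lambda^4$, Harnack's inequality gives $U\ge\Lambda^3$ on $B(x,\Lambda)$. A Brownian bridge of duration $1$ based at $x$ leaves this ball with probability at most $Ce^{-c\Lambda^2}$. By the Cauchy–Schwarz inequality in the Feynman–Kac formula,
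$$
\rho(x)\le e^{-H}(x,x)\le Ce^{C\Lambda}\big(e^{-2\Lambda^3}+e^{-c\Lambda^2}\big)^{1/2}\le L^{-2}.
$$
Consequently $V-L^{-2}1_\Omega*|\cdot|^{-1}$ is subharmonic on the bounded open set $\{V>\Lambda^4\}$, and $V\le\Lambda^4+C$ everywhere. Finally, $U(x)$ exceeds the mean of $V+Y$ over $B(x,1)$ by at most $C\Lambda^{3/2}$. ∎

### 2.3 Response of the electron density

We call an operator $H=-\Delta_O+P$ *admissible* if $O$ is a bounded open box and $P$ is real with $\|P\|_{\rm u}\le\Lambda^{20}$. Put $E=\Lambda^{90}$, and let $\Gamma$ be the positively oriented boundary of
$$
\mathcal D=\{z:\ \operatorname{Re}z>-E,\quad |\operatorname{Im}z|<\beta^{-1}+(\operatorname{Re}z)_+\}.
$$
The next lemma is proved in the Appendix.

**Lemma 2.2.** *Admissible operators satisfy $H+E\ge\frac12(-\Delta_O+E)$. There is $\tau=\Lambda^{-c}$, with an integer $c\ge2$, such that the following holds for $z\in\Gamma$ and $x\in O$.*

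*(a) For complex $w$ with $\|w\|_{\rm u}\le\tau$, the operator $(z-H-w)^{-1}$ has a kernel $R_z(x,\cdot)\in L^2$ that is continuous in $x$ and holomorphic in $w$. It satisfies $\|e^{\tau|x-\cdot|}R_z(x,\cdot)\|\lesssim1+|z|$.*

*(b) Let $q=\Lambda^4/\tau$. If the boxes and potentials of two admissible operators coincide in $B(x,q)$, then their kernels $R_z(x,\cdot)$ for $w=0$ differ in $L^2$ by $(1+|z|)\eta$.*

Put $g=\sqrt{f(1-f)}=1/(2\cosh(\beta\lambda/2))$. Each of the functions $h=f,\sqrt f,g,\sqrt g,G/\sqrt f$ is holomorphic near $\overline{\mathcal D}$ and satisfies $|h(z)|\lesssim e^{-(\operatorname{Re}z)_+/4}$ on $\overline{\mathcal D}$. Define
$$
v_h(x;w)=\frac1{2\pi i}\int_\Gamma h(z)R_z(x,\cdot)\,dz,\qquad F_x(w)=\big(v_{\sqrt f}(x;w),v_{\sqrt f}(x;w)\big),
$$
where $(\cdot,\cdot)$ is the bilinear $L^2$ pairing. These quantities are holomorphic in $w$ and of size $\lesssim1$. For real $w$ they equal $h(H+w)(x,\cdot)$ and $f(H+w)(x,x)$. By part (b), the density at $x$ is determined up to $\eta$ by the data in $B(x,q)$. The weight
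$$
\kappa(x)=\|v_g(x;0)\|^2\lesssim1
$$
measures how metallic the system is near $x$. We need no lower bound for it.

**Lemma 2.3.** *To admissible operators $H,H'$ on the same box, with $H'-H=w$ bounded, there corresponds a real symmetric kernel $\chi$, nonnegative as an operator on $L^2$, such that*
$$
f(H')(x,x)-f(H)(x,x)=-(\chi w)(x),\qquad \sup_x\int e^{\tau|x-y|}|\chi(x,y)|\,dy\lesssim1 . \tag{2.6}
$$
*For the kernel of the pair $H,H$, we have $F_x'(0)u=-(\chi u)(x)$ for bounded real $u$. If in addition $u\in H^1(\mathbb R^3)$, then*
$$
\int\kappa u^2\lesssim\langle u,\chi u\rangle+\|\nabla u\|^2 . \tag{2.7}
$$

*Proof.* Set $\chi(x,y)=-\frac1{2\pi i}\int_\Gamma f(z)R_z(x,y)R'_z(x,y)\,dz$. The resolvent identity and Lemma 2.2 give (2.6), and a passage to the limit gives the formula for $F_x'(0)$. In terms of the eigenpairs of $H$ and $H'$,
$$
\langle u,\chi u\rangle=\sum_{i,j}\frac{f(\lambda'_j)-f(\lambda_i)}{\lambda_i-\lambda'_j}\,\langle\psi_i,u\psi_j'\rangle^2 .
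$$
The coefficients are positive, because
$$
\frac{f(\lambda')-f(\lambda)}{\lambda-\lambda'}=\frac{2\sinh(\beta(\lambda-\lambda')/2)}{\lambda-\lambda'}\,g(\lambda)g(\lambda')\ge\beta g(\lambda)g(\lambda').
$$
For $H'=H$ this gives
$$
\beta^{-1}\langle u,\chi u\rangle\ge\iint g(H)(x,y)^2u(x)u(y)=\int\kappa u^2-\frac12\iint g(H)(x,y)^2(u(x)-u(y))^2 .
$$
Now $|g(H)(x,y)|=|(v_{\sqrt g}(x;0),v_{\sqrt g}(y;0))|\lesssim e^{-\tau|x-y|}$, and $\|u(\cdot+s)-u\|\le|s|\,\|\nabla u\|$. This proves (2.7). ∎

For a complex function $w$ on $B(x,q)$, let $\bar w(x)$ be its mean value, and put $w'=(w-\bar w(x))1_{B(x,q)}$. The potential $\bar w(x)+w'$ agrees with $w$ in the ball and is constant outside it. For $x\in O$ we define the nonlinear remainder
$$
\mathcal N(w)(x)=F_x(\bar w(x)+w')-F_x(0)-F_x'(0)(\bar w(x)+w'),
$$
and we set it to zero elsewhere.

**Lemma 2.4.** *If $|\bar w(x)|$ and $\delta=\|w'\|$ are at most $\tau/16$, then*
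$$
|\mathcal N(w)(x)|\lesssim\kappa(x)|\bar w(x)|^2+\delta^2 .
$$

*Proof.* Put $F(s,t)=F_x(s+tw')$ and $v(s,t)=v_g(x;s+tw')$. Since $f'=-\beta g^2$, we have
$$
\partial_sF=-\beta\,(v,v) \tag{2.8}
$$
when the perturbation $u=s+tw'$ is real. Analytic continuation in $\xi$ along $\operatorname{Re}u+\xi\operatorname{Im}u$ extends (2.8) to $\|u\|_{\rm u}\le\tau/3$.

Let $|s|\le\tau/8$ and $0\le t\le1$. Cauchy's estimates in $t$ give $\|\partial_tv\|\lesssim\delta$ and $|\partial_t^2F|\lesssim\delta^2$. For real $\lambda$ we have $|g(\lambda+s)|\le Cg(\lambda)$, so the eigenfunction expansion gives $\|v(s,0)\|\le C\sqrt\kappa$. Therefore $\|v(s,t)\|\lesssim\sqrt\kappa+\delta$. By Cauchy's estimate in $s$, the same bound holds for $\partial_sv$ when $|s|\le\tau/16$. It follows from (2.8) that
$$
|\partial_s^2F|\lesssim\kappa+\delta^2,\qquad|\partial_s\partial_tF|\lesssim(\sqrt\kappa+\delta)\delta .
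$$
Taylor's formula on the segment from $(0,0)$ to $(\bar w(x),1)$ completes the proof. ∎

## 3 Directional regularity of the self-consistent potential

We work in the first coordinate direction. The other two are treated in the same way.

### 3.1 Local energy estimates

Let $Du=u(\cdot+e_1)-u$ and $N=\lceil e^\Lambda\rceil$. Fix $p\in\mathbb Z^3$ with $|p_1|\le N$, and put $d=\operatorname{dist}(p_1,\Sigma_1)$ and $r=\lfloor d/10\rfloor$. We assume that $r$ exceeds a sufficiently large absolute power of $\Lambda$. Introduce the cubes
$$
Q=p+(-5r,5r)^3,\qquad Q_\alpha=p+(-r_\alpha,r_\alpha)^3,\qquad r_\alpha=4r-\alpha\lfloor r/\Lambda^3\rfloor,\quad0\le\alpha\le\Lambda^3 .
$$
The boundaries of consecutive cubes are more than $4q$ apart. The objects $\kappa$, $\mathcal N$ and $\chi$ now refer to the operator $-\Delta_{\Omega\cap Q}+V-\mu$. They vanish if $\Omega\cap Q$ is empty.

With $e(u)=|\nabla u|^2+r^{-2}|u|^2$, define a mean energy and a maximal energy per layer,
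$$
A_\alpha(u)^2=\frac1r\int_{Q_\alpha}\big(e(u)+\kappa|u|^2\big),\qquad B_\alpha(u)^2=\max_{j\in\mathbb Z}\int_{Q_\alpha\cap\{j<x_1<j+1\}}e(u).
$$
Source terms are measured by
$$
\|\varphi\|_\alpha=\sup\Big\{\frac1r\int_{Q_\alpha}|\varphi||v|:\ v\in H_0^1(Q),\ \int(|\nabla v|^2+\kappa|v|^2)\le r\Big\}.
$$
All three quantities decrease with $\alpha$. Since $\kappa\lesssim1$, we have
$$
\|Du\|_{L^2(Q_{\alpha+1})}\le r^{1/2}A_\alpha(u),\qquad A_{\alpha+1}(Du)\lesssim A_\alpha(u),\qquad B_{\alpha+1}(Du)\le2B_\alpha(u). \tag{3.1}
$$

**Lemma 3.1.** *Write $A=A_\alpha$ and $B=B_\alpha$. There is an absolute $c_0$ such that:*

*(a) $B(u)\le r^{1/2}A(u)$ and $B(u)^2\lesssim A(u)^2+rA(u)A(Du)$.*

*(b) If $B(w)\le\Lambda^{-c_0}$, then $\|\mathcal N(w)\|_{\alpha+1}\lesssim A(w)B(w)$.*

*(c) If $A(w),B(w)\le\omega$ and $2\omega+2B(y)\le\Lambda^{-c_0}$, then*
$$
\|\mathcal N(w+y)-\mathcal N(w)\|_{\alpha+1}\lesssim\omega A(y)+\omega B(y)+A(y)B(y).
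$$

*Proof.* (a) The first bound is immediate. The largest layer energy is at most the mean one plus the sum of the absolute differences of consecutive ones. By the Cauchy–Schwarz inequality, this sum is at most $2rA(u)A(Du)$.

(b) A function $h$ on a square of $\mathbb Z^2$ with side comparable to $r$ satisfies the discrete Sobolev inequality
$$
\max|h|^2\le C\log r\,\sum\big(|\nabla h|^2+r^{-2}|h|^2\big).
$$
Apply it to the $L^2$ norms of $u$ on the cells of one layer of $Q_\alpha$ or $Q$. Two adjacent norms differ by at most the norm of $\nabla u$ on the two cells. Hence
$$
\max_{\text{cells of the layer}}\|u\|^2_{L^2(\text{cell})}\lesssim\int_{\text{layer}}e(u). \tag{3.2}
$$
Thus $|\bar w|\lesssim B(w)$ on $Q_{\alpha+1}$. Poincaré's inequality gives $\delta(x)\lesssim\|\nabla w\|_{L^2(B(x,q))}\lesssim B(w)$, so Lemma 2.4 applies.

Let $v$ be a test function from the definition of $\|\cdot\|_{\alpha+1}$. With norms taken over $Q_{\alpha+1}$, we have $\|\sqrt\kappa\,\bar w\|\lesssim\|\sqrt\kappa\,w\|+\|w-\bar w\|\lesssim r^{1/2}A(w)$. Therefore
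$$
\int_{Q_{\alpha+1}}\kappa|\bar w|^2|v|\le\sup|\bar w|\;\|\sqrt\kappa\,\bar w\|\,\|\sqrt\kappa\,v\|\lesssim rA(w)B(w).
$$
Next, let $s_j^2$ be the sum of $\sup_{\text{cell}}\delta^2$ over the cells in layer $j$ of $Q_{\alpha+1}$. Let $v_j$ be the largest $L^2$ norm of $v$ on these cells. Then $s_j\lesssim B(w)$ and $\sum s_j^2\lesssim rA(w)^2$. By (3.2) and Poincaré's inequality, $\sum v_j^2\lesssim r$. Hence
$$
\int_{Q_{\alpha+1}}\delta^2|v|\le\sum_js_j^2v_j\lesssim rA(w)B(w).
$$

(c) We may assume $B(y)>0$. Put $T=2+\omega/B(y)$. Part (b) applies to $w+ty$ for complex $|t|\le T$. By Cauchy's formula, the difference in question is
$$
\lesssim\frac{(\omega+TA(y))(2\omega+2B(y))}{T-1}=2\omega B(y)+2A(y)(\omega+2B(y)).\qquad∎
$$

For integers $0\le j\le r$, put $u_j=V(\cdot+je_1)-V$. By (H2), the shift by $je_1$ changes neither the nuclei nor the domain inside $Q$. So the singularities cancel, $u_j\in H^1(Q)$, and $|u_j|\lesssim1$ in $Q$ by Lemma 2.1. Moreover, $-\Delta u_j=4\pi(\rho(\cdot+je_1)-\rho)$ there.

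By Lemma 2.2(b), both densities can be calculated in $Q_0$, up to $\eta$, from operators on $\Omega\cap Q$. Let $\chi_j$ be the response kernel of this pair, so that $\chi_0=\chi$. We obtain two forms of the same equation:
$$
(-\Delta+4\pi\chi_j)u_j=\eta,\qquad(-\Delta+4\pi\chi)u_j=4\pi\mathcal N(u_j)+\eta . \tag{3.3}
$$
The first holds in $Q_0$. The second holds wherever $u_j$ also satisfies the smallness condition of Lemma 2.4. For the second form we used (2.6) and Lemma 2.2(b) to replace $u_j$ by its mean outside $B(x,q)$.

**Lemma 3.2.** *Let $u\in H^1(Q)$ be real, with $|u|\le e^{2\Lambda}$.*

*(a) If $(-\Delta+4\pi\chi_j)u=\eta$ in $Q_\alpha$, then $\|\nabla u\|_{L^2(Q_{\alpha+1})}\lesssim r^{-1}\|u\|_{L^2(Q_\alpha)}+\eta$.*

*(b) If $(-\Delta+4\pi\chi)u=\varphi+\eta$ in $Q_\alpha$, then $A_{\alpha+1}(u)\lesssim\|\varphi\|_\alpha+r^{-3/2}\|u\|_{L^2(Q_\alpha)}+\eta$.*

*Proof.* Take a cutoff $0\le\zeta\le1$ that equals $1$ on $Q_{\alpha+1}$, is supported in $Q_\alpha$ at distance more than $q$ from its boundary, and satisfies $|\nabla\zeta|\lesssim1/r$. Testing the equation with $\zeta^2u$ gives
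$$
\|\nabla(\zeta u)\|^2+4\pi\langle\zeta u,\chi_j\zeta u\rangle=\langle\zeta^2u,\varphi\rangle+\|u\nabla\zeta\|^2-2\pi\iint\chi_j(x,y)(\zeta(x)-\zeta(y))^2u(x)u(y)+\eta ,
$$
with $\varphi=0$ in case (a) and $j=0$ in case (b). By (2.6) and Schur's test, the double integral over $Q_\alpha\times Q_\alpha$ is $\lesssim r^{-2}\|u\|^2_{L^2(Q_\alpha)}$. In the remaining part only $|x-y|>q$ contributes, which gives $\eta$. Since $\chi_j\ge0$, (a) follows.

In case (b), let $X^2=\int(|\nabla(\zeta u)|^2+\kappa\zeta^2u^2)$. By (2.7), the left side controls $X^2$. Also $|\langle\zeta^2u,\varphi\rangle|\le r^{1/2}\|\varphi\|_\alpha X$. This proves (b). ∎

### 3.2 Regularity across the cells

**Theorem 3.3.** *There is an absolute $c_1$ such that, for $p\in\mathbb Z^3$ with $|p_1|\le N$ and $d=\operatorname{dist}(p_1,\Sigma_1)\ge\Lambda^{c_1}$,*
$$
\|D^\Lambda V\|_{L^2(p+(0,1)^3)}\le(\Lambda^{c_1}/d)^\Lambda . \tag{3.4}
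$$

*Proof.* All upper bounds below are at least $r^{-\Lambda}\ge e^{-\Lambda^2}$, so we omit the terms $\eta$.

*Step 1: the first difference.* Lemma 3.2(a) gives $\|\nabla u_j\|_{L^2(Q_1)}\lesssim r^{1/2}$. Hence $\|Du_j\|_{L^2(Q_2)}\lesssim r^{1/2}$ for $j\le r$. The identity
$$
DV=\frac{u_r}r-\frac1r\sum_{j=0}^{r-1}Du_j
$$
yields $\|DV\|_{L^2(Q_2)}\lesssim r^{1/2}$. Applying Lemma 3.2(a) again to $u_1=DV$, we obtain $\|\nabla DV\|_{L^2(Q_3)}\lesssim r^{-1/2}$. Thus $B_3(DV)\lesssim r^{-1/2}$ and $A_3(DV)\lesssim1$.

In particular, the second equation in (3.3) holds in $Q_4$ for $j=1$, and in $Q_5$ for all $j\le\Lambda$. Lemmas 3.1(b) and 3.2(b) give
$$
A_{\alpha+2}(DV)\lesssim r^{-1/2}A_\alpha(DV)+r^{-1},\qquad\alpha\ge3 .
$$
Two applications show that $A_7(DV)\lesssim1/r$.

*Step 2: splitting the source.* For $2\le k\le\Lambda$, the second equation in (3.3) implies
$$
(-\Delta+4\pi\chi)D^kV=4\pi\sum_{j=0}^k(-1)^{k-j}\binom kj\mathcal N(u_j).
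$$
Introduce the Newton polynomial
$$
w(t)=\sum_{i=1}^{k-2}\binom tiD^iV .
$$
Then $u_j=w(j)+y_j$, where $y_j=0$ for $j\le k-2$, while $y_{k-1}=D^{k-1}V$ and $y_k=kD^{k-1}V+D^kV$. The source is therefore $4\pi(\varphi_1+\varphi_2)$, with
$$
\varphi_1=\sum_{j=0}^k(-1)^{k-j}\binom kj\mathcal N(w(j)),\qquad
\varphi_2=\sum_{j=k-1}^k(-1)^{k-j}\binom kj\big[\mathcal N(w(j)+y_j)-\mathcal N(w(j))\big].
$$
Suppose that on some cube, for a number $X\ge r^{-k}$, we know that
$$
\|\varphi_1\|_\alpha+\frac{A_\alpha(D^{k-1}V)}r\lesssim X,\qquad A_\alpha(D^{k-1}V)+\max_{0\le j\le k}(A_\alpha+B_\alpha)(w(j))\lesssim\frac1r . \tag{3.5}
$$
These bounds persist as $\alpha$ increases. By (3.1) and Lemma 3.1(a), we have $A_{\alpha+1}(y_j)\lesssim1/r$ and $B_{\alpha+1}(y_j)\lesssim r^{-1/2}$. So Lemma 3.1(c) applies with $\omega\lesssim1/r$, and it gives
$$
\|\varphi_2\|_{\alpha+2}\lesssim r^{-1}(A_\alpha+B_\alpha)(D^{k-1}V)\lesssim X+\big(X\,A_\alpha(D^kV)\big)^{1/2}.
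$$
Lemma 3.2(b), (3.1) and Young's inequality now yield
$$
A_{\alpha+3}(D^kV)\le\tfrac12A_\alpha(D^kV)+\Lambda^cX .
$$
Initially $A_{\alpha+1}(D^kV)\lesssim rX$ by (3.1), and $r\le4^\Lambda$. After $2\Lambda$ iterations we find that (3.5) implies
$$
A_{\alpha+6\Lambda+1}(D^kV)\lesssim X . \tag{3.6}
$$

For $k=2$ we have $w=0$ and $\varphi_1=0$, so (3.5) holds with $X=r^{-2}$. Using Lemma 3.1(a) once more, we obtain, on a smaller cube,
$$
A(DV)\le\Lambda^{c_2}r^{-1},\qquad A(D^2V)\le\Lambda^{c_2}r^{-2},\qquad B(DV)\lesssim r^{-1}, \tag{3.7}
$$
with an absolute $c_2$.

*Step 3: induction.* Let $\Theta$ be a large power of $\Lambda$, to be fixed below. Put $\theta=\Theta/r$ and assume $r\ge\Lambda^2\Theta^2$. We prove, on successively smaller cubes, that
$$
A(D^iV)\le\Lambda^{c_2}\,\Theta^{-1}\,i!\,\theta^i . \tag{3.8}
$$
For $i=1,2$ this follows from (3.7). Let $k\ge3$, and assume (3.8) for $i<k$. Lemma 3.1(a) gives
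$$
B(D^iV)\lesssim\Theta^{-1/2}\,i!\,\theta^i,\qquad i\le k-2 .
$$
The second condition in (3.5) follows. Indeed, $\binom ji\le\Lambda^i/i!$, and we use (3.7) for $i=1$ and $\Lambda^2\Theta^{1/2}\theta\le1$ for $i\ge2$.

For complex $|t|\le1/\theta$ we have $|\binom ti|\le e\,\theta^{-i}/i!$. Hence $A(w(t))\lesssim\Theta^{-1}$ and $B(w(t))\lesssim\Theta^{-1/2}$. If $\Theta$ is large enough, Lemma 3.1(b) shows that the norm of $\mathcal N(w(t))$ on the next cube is $\lesssim\Theta^{-3/2}$. The contour formula for finite differences,
$$
\varphi_1=\frac{k!}{2\pi i}\oint_{|t|=1/\theta}\frac{\mathcal N(w(t))}{t(t-1)\cdots(t-k)}\,dt ,
$$
then gives $\|\varphi_1\|_\alpha\lesssim X$ on that cube, with $X=\Theta^{-3/2}k!\,\theta^k$. Also $A(D^{k-1}V)/r\lesssim\Theta^{-2}k!\,\theta^k\le X$. So (3.5) holds, and (3.6) gives
$$
A(D^kV)\le\Lambda^{c_3}\,\Theta^{-3/2}k!\,\theta^k .
$$
The exponent $c_3$ depends neither on $k$ nor on $\Theta$. Choosing $\Theta\ge\Lambda^{2c_3}$ closes the induction.

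Each step uses at most $6\Lambda+2$ cubes, so we reach $k=\Lambda$ with $\alpha\le\Lambda^3$. The left side of (3.4) is at most $r^{3/2}A(D^\Lambda V)$. Since $r\le e^\Lambda$ and $\Lambda!\le\Lambda^\Lambda$, the theorem follows from (3.8). ∎

### 3.3 Regularity within a cell

**Lemma 3.4.** *Let $0<d\le1$, and let $x_1$ be at distance at least $d$ from $0$, $L$ and the first coordinates of all nuclei. After enlarging $c_1$,*
$$
|\partial_1^\Lambda V(x)|\le(\Lambda^{c_1}/d)^{\Lambda+1}. \tag{3.9}
$$

*Proof.* We treat $0<x_1<L$. Outside this range $V$ is harmonic, and the same argument applies without the orbitals.

Extend the eigenfunctions $\psi_i$ of the operator in (2.1) by odd reflections in the faces parallel to $e_1$. They satisfy $-\Delta\psi_i=(\lambda_i+\mu-\widetilde V)\psi_i$, where $\widetilde V$ is the even extension of $V|_\Omega$. Away from the nuclei, $-\Delta V=4\pi1_\Omega\sum_if(\lambda_i)\psi_i^2$. In the slab under consideration, both the reflections and the factor $1_\Omega$ commute with $\partial_1$.

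Let $\Psi=(\psi_i)_i$. For sequences, introduce the decreasing norms
$$
|y|_k^2=\sum_ie^{-t_k(\lambda_i+E)}y_i^2,\qquad t_k=\frac{\Lambda+k}{2\Lambda E},\qquad0\le k\le\Lambda .
$$
Then $|\Psi|_0\lesssim1$ by (2.5), and $\sum f(\lambda_i)y_i^2\le e|y|_\Lambda^2$. Moreover, $|((\lambda_i+\mu)y_i)_i|_{k+1}\lesssim|y|_k$.

Put $s=d/(4\Lambda)$. Let $M_k$ be the supremum of $|\partial_1^kV|+|\partial_1^k\Psi|_k$ over the slab $\{y:|y_1-x_1|<d/2-ks\}$. By Lemma 2.1, $M_0\le\Lambda^c/d$. The interior estimate
$$
|\nabla u(y)|\le C\Big(s^{-1}\sup_{B(y,s)}|u|+s\sup_{B(y,s)}|\Delta u|\Big)
$$
also holds for functions with values in a Hilbert space. Apply it to $\partial_1^kV$ and $\partial_1^k\Psi$. By Leibniz's rule,
$$
M_{k+1}\lesssim s^{-1}M_k+s\sum_{i=0}^k\binom kiM_iM_{k-i}.
$$
Induction gives $M_k\le(\Lambda^c/d)\,k!\,(\Lambda^{c'}/d)^k$ for a sufficiently large absolute $c'$. ∎

**Remark 3.5.** The bounds (3.4) and (3.9) also hold for $Y$, and hence for $U$, after enlarging $c_1$. In (3.4), the measure $D^\Lambda m$ vanishes within distance $d/2$ of the cell, so $|D^\Lambda Y|\le C2^\Lambda e^{-cd^2}$ there. In (3.9), formula (2.2) extends $Y$ holomorphically in $x_1$ to a disc of radius $d/4$, on which $|Y|\le C/d$.

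## 4 Tucker decomposition of the potential and the density

### 4.1 Assembled Tucker basis and rank bounds

A function has Tucker ranks at most $(r_1,r_2,r_3)$ if it belongs to $\mathcal X_1\otimes\mathcal X_2\otimes\mathcal X_3$ for some spaces of univariate functions with $\dim\mathcal X_\ell\le r_\ell$. Orthogonal projection onto the piecewise constant functions of a Cartesian grid increases neither the ranks nor $L^2$ errors. The following bounds therefore apply to the grid tensors of [2] for every mesh size.

**Theorem 4.1.** *Assume (H1)–(H3). Let $(V,\rho)$ solve (2.1) with $1\le\beta<\infty$, and let $\Lambda$ satisfy (2.4). There is an absolute constant $c$ such that the following holds.*

*(A) The potential $V$ has a Tucker approximation with ranks at most $Sn\Lambda^c$ and error at most $\varepsilon$ in $L^2(\Omega)$. The spaces $\mathcal X_\ell$ are explicit and depend only on $\Lambda$, $\Sigma_\ell$ and the positions of the nuclei.*

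*(B) The density $\rho$ has a Tucker approximation with the same bounds on the ranks and the error.*

*Proof.* (A) Write $x_\ell=j+t$, with an integer $j\in[-N,N)$ and $t\in[0,1)$. Divide the range of $j$ into intervals $J$, each of which is either a single point or satisfies
$$
\Lambda^3\le\#J\le\Lambda^{-c_1}\operatorname{dist}(J,\Sigma_\ell).
$$
Geometric grading towards $\Sigma_\ell$ requires $\lesssim S$ intervals.

All layers in one $J$ are identical. Mark in $[0,1]$ the two endpoints and the at most $n$ positions of their planes of nuclei. Remove the neighbourhoods of radius $s_0=2^{-300\Lambda}$ of the marks. Divide the rest into $\lesssim n$ intervals $I$, each of length at most $\Lambda^{-c_1}$ times its distance to the marks. Let $\mathcal X_\ell$ be spanned by the weighted lattice sums
$$
\sum_{j\in J}j^i\,(x_\ell-j)^k\,1_I(x_\ell-j),\qquad0\le i,k<\Lambda .
$$
Then $\dim\mathcal X_\ell\lesssim Sn$.

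Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal X_\ell$. On $J\times I$ it is the product of two commuting orthogonal projections, onto polynomials in $j$ and in $t$. So it is enough to estimate the two errors separately.

- In the variable $j$, the remainder of Newton interpolation is bounded by $\binom{\#J}\Lambda$ times the largest $\Lambda$-th difference. By Theorem 3.3, it is at most $1/\Lambda!$ in $L^2$ on each cell.
- In the variable $t$, the Taylor remainder is at most $\Lambda^{c_1}/(s_0\Lambda!)$ by Lemma 3.4.

The removed slabs have volume at most $CN^3ns_0$ in $\Omega_N=(-N,N)^3$, and $\|V\|_{L^{5/2}(\Omega_N)}\lesssim N^{6/5}$. By Hölder's inequality,
$$
\|V-\Pi_\ell V\|_{L^2(\Omega_N)}\lesssim\frac{N^{3/2}}{s_0\Lambda!}+(N^3ns_0)^{1/10}N^{6/5}.
$$
By Remark 3.5, the same holds for $U$. For $\Pi=\Pi_1\Pi_2\Pi_3$ and large $\Lambda_0$ we conclude that
$$
\|V-\Pi V\|_{L^2(\Omega_N)}+\|U-\Pi U\|_{L^2(\Omega_N)}\le e^{-10\Lambda}. \tag{4.1}
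$$

(B) Let $\sigma_s$ be the tensor product of three centred cubic B-splines of width $s=2^{-3\Lambda}$ and integral one. Poisson's equation gives
$$
\rho*\sigma_s=m*\sigma_s-\frac1{4\pi}V*\Delta\sigma_s .
$$
The first term is an assembled sum as in [2], with Tucker ranks at most $Sn$. Replacing $V$ by $\Pi V$ in the second term gives a function with ranks at most $2\dim\mathcal X_\ell$, at the cost of an error $Cs^{-2}e^{-10\Lambda}$ in $L^2(\Omega)$. Finally, $\|\rho-\rho*\sigma_s\|\le Cs\|\nabla\rho\|$, and by (2.5)
$$
\|\nabla\rho\|^2\le4\|\rho\|_\infty\sum_if(\lambda_i)\|\nabla\psi_i\|^2\lesssim\sum_if(\lambda_i)(\lambda_i+E)\lesssim\operatorname{Tr}e^{-H/\Lambda}\lesssim L^3 .
$$
The total error is below $\varepsilon$. ∎

**Corollary 4.2.** *Assume (H1)–(H3). Suppose that (2.1), with $f$ replaced by $1_{(-\infty,0)}$, has a solution $(V^0,\rho^0)$ whose operator $H^0$ has no spectrum in $(-\gamma,\gamma)$, where $0<\gamma\le1$. Then $V^0$ and $\rho^0$ have Tucker approximations with error $\varepsilon$ in $L^2(\Omega)$ and ranks at most*
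$$
CSn\Big(\frac{1+|\mu|+\log(nL/\varepsilon)}\gamma\Big)^c .
$$

*Proof.* Let $\Lambda'$ be the least integer satisfying (2.4) with $\beta=1$. Lemma 2.1 and the bound for $\nabla\rho$ hold for this solution with $\Lambda'$, since their proofs use only $\frac121_{\lambda<0}\le f(\lambda)\le e^{-t\lambda}$ for $0<t\le1$.

Take $\beta=1+11\Lambda'/\gamma$. On the spectrum of $H^0$ we have $|f(\lambda)-1_{\lambda<0}|\le e^{-11\Lambda'}e^{-\lambda/\Lambda'}$. By (2.5), the residual $\varphi=f(H^0)(x,x)-\rho^0$ satisfies $|\varphi|\le e^{-10\Lambda'}$.

Let $V$ be the solution for this $\beta$. Test the difference of the two Poisson equations with $V-V^0$. Since the response is nonnegative, we obtain $\|\nabla(V-V^0)\|\le C\|\varphi\|_{L^{6/5}}$. Thus $V-V^0$ is at most $e^{-9\Lambda'}$ in $L^2((-1,L+1)^3)$. Now use (4.1), and repeat the proof of (B) with $s=2^{-3\Lambda'}$. ∎

### 4.2 Calculation of the Tucker core

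The sets $\Sigma_\ell$ divide $\Omega$ into at most $S^3$ periodic blocks. The lattice is specified by these sets and by the nuclei in one cell of each block.

We use the following consequence of the ellipsoid method [21, §4.3]. A bounded convex function on a cube, given by an oracle for approximate values, can be minimized to accuracy $\delta$ in oracle-polynomial time. The time is polynomial in the dimension, in $\log(1/\delta)$, and in the logarithms of the size of the cube and of the bound on the function.

**Theorem 4.3.** *Fix $Z$, assume (H1)–(H3), and let the lattice data, $\beta\ge1$ and $\mu$ be rational. A deterministic algorithm calculates the number $\Phi(U)$ with absolute error at most $\varepsilon$, together with a function $W$ that satisfies the rank bound of Theorem 4.1 and*
$$
\|\nabla(W-U)\|_{L^2(\mathbb R^3)}\le\varepsilon .
$$
*Its running time is polynomial in the input length, $\beta$, $|\mu|$ and $\log(L/\varepsilon)$.*

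*Proof. Step 1: a finite-dimensional convex problem.* Take the least $\Lambda$ allowed by (2.4), and choose rational endpoints for the intervals $I$. Enlarge $\mathcal X_\ell$ by allowing degrees up to $\Lambda+1$. As a basis on $J\times I$, use products of Chebyshev polynomials scaled to $I$ and to the convex hull of $J$. If $J$ is a single point, only the constant in $j$ is used. The trial functions are $W=\sigma_s*W^0$, where $s=2^{-3\Lambda}$ and $W^0$ has coefficients in $[-\Lambda^{11},\Lambda^{11}]$ in the tensor product basis. They satisfy $|W|\le\Lambda^{18}$ and $|\Phi(W)|\le e^{C\Lambda}$.

Put $\zeta(x)=\prod_\ell(1-x_\ell^2/N^2)_+$. We claim that $W_*=\sigma_s*(\zeta\,\Pi U)$ is a trial function. By Markov's inequality, the maximum of a polynomial of degree less than $\Lambda$ on $I$, or on the hull of $J$, is at most $C\Lambda$ times its root mean square over $I$ or $J$. Applying this in all six variables gives $|\Pi U|\le C\Lambda^{10}$. The Chebyshev coefficients of $\zeta\,\Pi U$ are therefore at most $C\Lambda^{10}$ as well.

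The integral formula for $U$ gives $|U|\lesssim L^3/|x|$ and $|\nabla U|\lesssim L^3/|x|^2$. Hence $\|\nabla(\zeta U-U)\|\lesssim L^3N^{-1/2}$, and by (4.1)
$$
\|\nabla(W_*-U)\|\lesssim s^{-1}e^{-10\Lambda}+L^3N^{-1/2}+s\|\Delta U\|\lesssim L^3e^{-\Lambda/2}.
$$
For every trial function, convexity, (2.6) and Sobolev's inequality give
$$
\frac1{8\pi}\|\nabla(W-U)\|^2\le\Phi(W)-\Phi(U)\lesssim L^2\|\nabla(W-U)\|^2 .
$$
In particular, $\Phi(W_*)-\Phi(U)\le e^{-\Lambda/2}$. It is thus enough to minimize $\Phi$ over the trial functions to accuracy $e^{-\Lambda/2}$.

It remains to construct the oracle. We show how to evaluate $\Phi(W)$ with error $e^{-\Lambda}$. The argument remains valid if $\Lambda$ is increased while $W$ is kept fixed, so it provides any requested number of digits in polynomial time.

*Step 2: summation over the cells.* Write $\Phi(W)=\sum_{\mathbf k}\Phi_{\mathbf k}$, where $\Phi_{\mathbf k}$ is the integral over the cell $\mathbf k\in[-N-1,N]^3$ of the three densities in (2.3). The density of the trace term is $(v_{\sqrt f},v_{G/\sqrt f})$. By Lemma 2.2, an error $\eta$ arises if we restrict the operator to $\Omega\cap(\mathbf k+(-2q,2q)^3)$ and keep only the nuclei in $\mathbf k+(-3q,3q)^3$.

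In each interval $J$, treat the indices within $4q$ of its ends as single points, and do the same with $-N-1$ and $N$. Products of the resulting intervals form $\lesssim S^3$ blocks. On a block, after translation by $-\mathbf k$, the local box and the nuclei do not depend on $\mathbf k$. The local potential $W(\mathbf k+\cdot)$ is a polynomial in $\mathbf k$ of degree $\lesssim1$, bounded by $\Lambda^{18}$ for real $\mathbf k$ in the hull of the block. So the first two terms of $\Phi_{\mathbf k}$ are polynomials in $\mathbf k$.

By Markov's inequality, on a Bernstein polyellipse with parameter $1+\Lambda^{-c}$ the local potential stays within $\tau$ of a real admissible one. By Lemma 2.2(a), the third term is holomorphic and of size $\lesssim1$ there. Chebyshev interpolation at $\lesssim1$ real nodes therefore reproduces it with error $\eta$. The interpolating polynomial is summed over the block in closed form. It suffices to calculate its nodal values with error $e^{-5\Lambda}$.

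*Step 3: a local problem.* A nodal value involves a box of side $\lesssim1$, polynomially many nuclei and a piecewise polynomial potential. Cut the integral in (2.2) at $t=e^{50\Lambda}$, and apply Gauss quadrature on dyadic intervals. This replaces $Y$ by $\lesssim1$ Gaussians per nucleus, with error at most $e^{-20\Lambda}$ in $\|\cdot\|_{\rm u}$. By Lemma 2.2(a), the nodal value changes by $\lesssim e^{-20\Lambda}$. Let $H$ now denote the resulting operator.

Since $H+E\ge-\Delta/2$, there are $\lesssim1$ eigenvalues below $20\Lambda$. The remaining ones contribute $\lesssim e^{-10\Lambda}$ to $\operatorname{Tr}G(H)$. The normalized eigenfunctions $\psi_i$ with eigenvalues below $20\Lambda$ are of size $\lesssim1$ in $L^\infty$ by Lemma 2.2(a), and hence also in $H^2$.

In each direction, mark the faces, the planes of nuclei and the breakpoints of $W$. At distance at least $d\le1$ from the marks, the $k$-th directional derivative of the potential is at most $k!(\Lambda^c/d)^{k+1}$. This follows from Markov's inequality and the argument of Remark 3.5. The recursion in Lemma 3.4 then gives a bound of the form (3.9) for each of these $\psi_i$.

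As in Theorem 4.1, piecewise polynomials on a graded tensor mesh of polynomial size approximate these eigenfunctions with error $e^{-100\Lambda}$ in $L^2$. Convolving their odd extensions with a B-spline of width $2^{-30\Lambda}$ gives approximations in $H^1_0$ with error $\lesssim e^{-20\Lambda}$. These lie in an explicit tensor product space $\mathcal Y\subset H^1_0$ of piecewise polynomials, of polynomial dimension.

Let $T=(H+E)^{-1}$, and let $T_{\mathcal Y}$ be its Galerkin approximation, so that $0\le T_{\mathcal Y}\le T$. The function $\widetilde G(t)=G(1/t-E)$, with $\widetilde G(0)=0$, is increasing and has Lipschitz constant $\lesssim1$. Céa's lemma and the spectral theorem give
$$
\|(\widetilde G(T_{\mathcal Y})-\widetilde G(T))\psi_i\|\lesssim\|(T_{\mathcal Y}-T)\psi_i\|\lesssim e^{-20\Lambda}.
$$
Also $\operatorname{Tr}\widetilde G(T_{\mathcal Y})\le\operatorname{Tr}\widetilde G(T)$. So the nonnegative compression of $\widetilde G(T_{\mathcal Y})$ to the orthogonal complement of these $\psi_i$ has trace $\lesssim e^{-10\Lambda}$. It follows that $\widetilde G(T_{\mathcal Y})$ differs from $G(H)$ by $\lesssim e^{-10\Lambda}$ in trace norm. The same bound holds for the integrals of their densities over the cell.

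The Galerkin matrices, and the first two terms of $\Phi_{\mathbf k}$, are sums of products of 1D integrals of polynomials and Gaussians. The mass matrix is rational, of polynomial bit length. These integrals and the resulting symmetric eigenvalue problem can be calculated to polynomially many digits in polynomial time. This completes the construction of the oracle. ∎

## 5 Conclusions

For the continuum reduced Hartree–Fock model in a cube, at positive temperature and given chemical potential, self-consistency preserves the low-rank structure of rectangular lattice sums. The Tucker ranks of the potential and the density grow at most linearly with the number of breaks of periodicity, polynomially with $\beta$, and polylogarithmically with the lattice size and the inverse accuracy. For a bounded number of periodic blocks, the potential and the total free energy of the $L^3$ cells can be calculated in time polylogarithmic in $L/\varepsilon$.

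The exponents and constants in our proofs are large. Theorem 4.3 is a complexity result, and we make no claim about the practical speed of this particular algorithm. The proof uses the sign of the density response, so it does not cover exchange or other nonconvex terms. Metals at zero temperature and crystals with oblique or curved faces are also outside its scope.

## 6 Appendix: resolvent estimates

*Proof of Lemma 2.2.* Summing the Gagliardo–Nirenberg inequality over unit cubes gives
$$
\int|P||u|^2\le C\|P\|_{\rm u}\|u\|_{H^1}^{3/2}\|u\|^{1/2}.
$$
This proves $H+E\ge\frac12(-\Delta_O+E)$. For $z\in\Gamma$ and $\lambda\ge-E/2$ we have $\lambda+E\lesssim|z-\lambda|$. Hence $(z-H)^{-1}:H^{-1}\to H^1_0$ has norm $\lesssim1$.

(a) We use the method of Combes and Thomas [20]. Let $\vartheta$ be real with $|\nabla\vartheta|\le\tau$. The form of $e^\vartheta(H+w)e^{-\vartheta}$ differs from that of $H$ by at most $C\tau\|u\|_{H^1}\|v\|_{H^1}$. If $\tau$ is a sufficiently small power of $\Lambda$, a Neumann series shows that
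$$
e^\vartheta(z-H-w)^{-1}e^{-\vartheta}:L^2\to H_0^1
$$
has norm $\lesssim1$ and is holomorphic in $w$.

The kernel of $T_0=(-\Delta_O+E)^{-1}$ lies between $0$ and $e^{-\sqrt E|x-y|}/(4\pi|x-y|)$. After conjugation by $e^\vartheta$, the operator $T_0$ is therefore bounded from $L^2$ to $L^\infty$, and $T_0(P+w)$ has norm at most $CE^{-1/4}\|P+w\|_{\rm u}\le\frac12$ on $L^\infty$. Consequently
$$
(H+w+E)^{-1}=\sum_{k\ge0}(-T_0(P+w))^kT_0
$$
is bounded from $L^2$ to $L^\infty$ with the same weights. Now use
$$
(z-H-w)^{-1}=(H+w+E)^{-1}\big[(z+E)(z-H-w)^{-1}-1\big]
$$
and choose $\vartheta=-\tau|x-\cdot|$. This gives the kernel bound and its holomorphy. Continuity in $x$ follows from interior $H^2$ regularity.

(b) Let $\varphi\in L^2$ and $u=(z-H')^{-1}\varphi$. Take a smooth cutoff $\zeta$ that is supported in $B(x,q)$ and equals $1$ on $B(x,q-1)$. Then
$$
(z-H)(\zeta u)=\zeta\varphi+2\nabla\zeta\cdot\nabla u+(\Delta\zeta)u .
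$$
The right side has norm $\lesssim\|\varphi\|$ and equals $\varphi$ in $B(x,q-1)$. By (a), $u(x)$ differs from $((z-H)^{-1}\varphi)(x)$ by $\lesssim(1+|z|)e^{-\tau(q-1)}\|\varphi\|$. Since $\tau q=\Lambda^4$ and $\varphi$ is arbitrary, (b) follows. ∎
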